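\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\wopt}{w_{\star}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Semi-Cyclic Stochastic Gradient Descent: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eichner, Koren, McMahan, Srebro and Talwar proved a separation for convex
learning from $T$ samples that arrive in $K$ cycles of differently distributed
blocks. Against predictors of norm $B$, every method that outputs one predictor
has worst-case excess error $\Omega(B/K)$, while SGD with one average per block
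achieves $O(B/\sqrt T)$. We give a short, self-contained proof. The new part is
the lower bound, which we obtain from a telescoping sum and a count of large
coordinates. It covers randomized methods, prox queries, and queries and outputs
of any norm, and it uses no random rotations or concentration inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Training data sometimes follows a clock. In Federated Learning, for instance,
the devices that contribute at noon differ from those that contribute at
midnight, so the learner meets a few distributions in a fixed rotation. The main
result of \citet{eichner2019} describes the price of such a schedule, and it has
two halves. If one predictor must serve all the distributions, the error is
limited by the number of cycles, however many samples each cycle contains (their
Theorem~1). If each distribution may have its own predictor, Stochastic Gradient
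Descent (SGD) regains its i.i.d.\ rate (their Theorem~3).

Nearly all the difficulty is in the first half. Its proof imports a construction
of \citet{woodworth2018}, in which a piecewise quadratic function is applied
along a chain of random orthonormal directions. It relies on their Lemma~8 for
the optimality gap, their Lemma~9 for what a query reveals, and their Appendix~C
to exclude methods that leave the span of past answers. Such random rotation
arguments have since been streamlined \citep{woodworth2021,li2026}, but they
still condition on part of a random frame and use concentration on the sphere.
Queries of large norm need a further device, such as taking the maximum of the
objective with a radial function \citep{diakonikolas2020,li2026}.

How much of this is necessary? In Section~\ref{sec:lower} we prove the full lower
bound in about a page, using no outside result. We hide a chain in random
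\emph{coordinates} $x_1,x_2,\ldots$ of $w$, and give it the links
\[
  \max\bigl\{\,x_{j-1}-x_j,\ \ \delta(B+\norm{w})\,\bigr\}.
\]
The first entries telescope, which gives the optimality gap. The second entry
conceals a link unless one of its two coordinates carries a $\delta/2$ fraction
of $\norm{w}$. A vector of any length has at most $4/\delta^2$ such coordinates,
and this count is all that the probabilistic argument needs. The bound for
smooth objectives then follows by a reduction, with no second construction.

In Section~\ref{sec:avg} we prove the second half. There the original proof was
already short. Ours is the same argument with the cited regret bound replaced by
a direct calculation, and we claim no new idea for it. We do not revisit the
hedging extension (their Theorem~4).

\section{Setup}\label{sec:setup}

We keep the model of \citet{eichner2019}. The loss $f(w,z)$ is convex and
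$1$-Lipschitz in $w$, which ranges over a Euclidean or Hilbert space. Given
distributions $\DD_1,\ldots,\DD_m$ and a radius $B>0$, write
\[
  F_i(w)=\E_{z\sim\DD_i}[f(w,z)],\qquad
  F=\frac1m\sum_{i=1}^m F_i,\qquad
  \wopt\in\argmin_{\norm{w}\le B}F(w).
\]
Time is divided into $K$ cycles, each cycle into $m$ blocks, and each block into
$n$ steps, so there are $T=Kmn$ steps. Let $i(t)\in\{1,\ldots,m\}$ be the
position, within its cycle, of the block containing step $t$. The samples
$z_t\sim\DD_{i(t)}$ are independent.

For a convex function $h$ and $\lambda\ge0$, let
\[
  \prox_h(w,\lambda)=\argmin_y\ h(y)+\lambda\norm{y-w}^2 .
\]
When $\lambda=0$ we take the minimizer of least norm; it exists for all the
functions constructed below, since they grow at infinity. We write $\nabla h(w)$
for a subgradient. In Section~\ref{sec:avg} any choice will do. In
Section~\ref{sec:lower}, as usual for lower bounds, it is chosen by a measurable
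rule that depends only on $h$ near $w$, for example the subgradient of least
norm. Theorem~\ref{thm:smooth} will make this convention immaterial.

\section{Lower Bounds for a Single Predictor}\label{sec:lower}

Imagine a chain of constraints $b\le x_1\le x_2\le\cdots$ on unknown coordinates
of $w$, with the odd constraints visible by day and the even ones by night.
Someone who has located $x_{j-1}$ can find $x_j$ by violating the constraint
between them, but must then wait half a cycle to continue. After $K$ cycles the
coordinate $x_{2K+1}$ is still unknown, so some constraints remain violated.

Splitting a chain between two functions in this way goes back to
\citet{arjevani2015}. The closest construction to ours is that of
\citet[Section~5.1]{woodworth2016}, whose links
$\max\{0,\abs{x_{j-1}-x_j}-c\}$ ignore differences below a fixed threshold,
measured along random directions. The use of a norm to conceal a function from
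distant queries is borrowed from \citet{diakonikolas2020}. Answering queries from
a truncated chain is also standard \citep{woodworth2016}, and an auxiliary run
like the one below appears in \citet{li2026}. Our change is to make the norm
itself the threshold of each link, and to hide the chain in coordinates. Near and
distant queries are then handled by the same count.

A \emph{method} chooses at step $t$ any point $w_t$ and any $\lambda_t\ge0$, and
receives
\[
  f(w_t,z_t),\qquad \nabla f(w_t,z_t),\qquad
  p_t=\prox_{f(\cdot,z_t)}(w_t,\lambda_t).
\]
After $T$ steps it outputs a point $\hat w$. Its queries and output are arbitrary
measurable functions of a random seed $\xi$ and of the earlier answers, defined
for every sequence of answers.

\begin{theorem}\label{thm:lower}
Let $B>0$, $K,n\ge1$ and $m\ge2$. For every method there is a convex
$1$-Lipschitz problem in dimension $O(K^5mn)$, with every $\DD_i$ a point mass,
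on which
\[
  \E[F(\hat w)]\ \ge\ F(\wopt)+\frac{B}{48K}.
\]
\end{theorem}

\begin{proof}
Put
\[
  L=2K+2,\qquad b=\frac{B}{\sqrt L},\qquad \delta=\frac1{8L^{3/2}},\qquad
  d=(8L)^4\,T .
\]
Draw distinct indices $s_1,\ldots,s_L\in\{1,\ldots,d\}$ uniformly at random,
independently of $\xi$. For $w\in\R^d$ let $x_j(w)=w[s_j]$ be its $s_j$th
coordinate, and let $x_0(w)=b$.

\medskip\noindent\emph{The problem.}
Define the floor $\rho$ and the links $\ell_1,\ldots,\ell_L$ by
\[
  \rho(w)=\delta(B+\norm{w}),\qquad
  \ell_j(w)=\max\{x_{j-1}(w)-x_j(w),\ \rho(w)\}.
\]
Let $g_1$ be the sum of the odd links, $g_2$ the sum of the even links, and
$G=g_1+g_2$. These functions are convex and positive. Each $x_j$ occurs in at
most one link of each parity, so for $z=1,2$,
\[
  \abs{g_z(w)-g_z(w')}\le\sum_{j=1}^L\abs{x_j(w)-x_j(w')}+L\delta\norm{w-w'}
  \le2\sqrt L\,\norm{w-w'}.
\]
Let $z=1$ in the first $a=\lfloor m/2\rfloor$ blocks of each cycle and $z=2$ in
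the others, and set
\[
  f(w,1)=\frac{g_1(w)}{2\sqrt L},\qquad
  f(w,2)=\frac{a}{m-a}\cdot\frac{g_2(w)}{2\sqrt L}.
\]
Both are $1$-Lipschitz, and $F=\kappa G$ with
$\kappa=a/(2m\sqrt L)\ge1/(6\sqrt L)$.

Let $u$ equal $b$ on the coordinates $s_1,\ldots,s_L$ and $0$ elsewhere. It has
norm $B$ and all its differences $x_{j-1}-x_j$ vanish, so
\begin{equation}\label{eq:opt}
  G(\wopt)\le G(u)=2L\delta B=b/4 .
\end{equation}
Bounding the last link below by $\rho$ and the others by their differences gives,
for every $w$,
\begin{equation}\label{eq:telescope}
  G(w)\ge b-x_{2K+1}(w)+\rho(w).
\end{equation}

\medskip\noindent\emph{An auxiliary run.}
The steps fall into consecutive phases $r=1,\ldots,2K$, where the function
queried in phase $r$ consists of the links with the parity of $r$. Let $f_r$ be
that function with each link $\ell_j$, $j>r$, replaced by $\rho$. Then $f_r$ lies
below the true function and depends only on $s_1,\ldots,s_r$. Run the method with
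seed $\xi$, answering the queries of phase $r$ from $f_r$. The \emph{points} of a
phase are its vectors $w_t$ and $p_t$ in this run; the output counts as a point
of phase $2K$. There are at most $3T$ points in all.

Call an index $s$ \emph{heavy} for $y$ if $\abs{y[s]}\ge\rho(y)/2$. Any $y$ has
at most $4\norm{y}^2/\rho(y)^2\le4/\delta^2=256L^3$ heavy indices. For
$0\le r<L$, let $H_r$ be the set of indices that are heavy for some point of a
phase numbered at most $r$. This set is determined by $\xi,s_1,\ldots,s_r$. Given
these, $s_{r+1}$ is uniform on $d-r\ge3d/4$ indices, so
\[
  \Pr[s_{r+1}\in H_r]\le\frac{3T\cdot256L^3}{3d/4}=\frac1{4L}.
\]
Hence the event $\mathcal E$ that $s_{r+1}\notin H_r$ for all $0\le r<L$ has
probability at least $3/4$. The sets $H_r$ increase with $r$, so on $\mathcal E$,
\begin{equation}\label{eq:light}
  \abs{x_j(y)}<\rho(y)/2\qquad
  \text{for every point $y$ of phase $r$ and every $j>r$.}
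\end{equation}

\medskip\noindent\emph{On $\mathcal E$, the auxiliary run is the true run.}
By parity, a link $\ell_j$ that was replaced in $f_r$ has $j\ge r+2$. At a point
$y$ of phase $r$, \eqref{eq:light} therefore gives
$x_{j-1}(y)-x_j(y)<\rho(y)$, and so $\ell_j=\rho$ near $y$. Thus, for each step
$t$ of phase $r$, the functions $f_r$ and $f(\cdot,z_t)$ agree near $w_t$ and
near $p_t$. Agreement near $w_t$ shows that the value and subgradient were
correct. The prox answer was correct as well: passing from $f_r$ to
$f(\cdot,z_t)$ lowers the prox objective nowhere and leaves it unchanged at its
minimizer $p_t$, so $p_t$ remains a minimizer and no new minimizer appears. By
induction on $t$, the two runs coincide.

On $\mathcal E$ the true output $\hat w$ thus satisfies \eqref{eq:light} with
$j=2K+1$, and \eqref{eq:telescope} gives $G(\hat w)\ge b$. Off $\mathcal E$ we
still have $G(\hat w)\ge0$. Averaging over $\xi$ and the indices, and using
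\eqref{eq:opt},
\[
  \E[F(\hat w)-F(\wopt)]\ge\kappa\Bigl(\frac{3b}4-\frac b4\Bigr)
  \ge\frac{B}{12L}\ge\frac{B}{48K}.
\]
Some fixed choice of $s_1,\ldots,s_L$ attains at least this average.
\end{proof}

This is Theorem~1 of \citet{eichner2019}, including the extension to prox queries
in their footnote. The dimension improves on their $\tilde O(K^5m^2n^2)$. We have
not tried to minimize it: counting makes it linear in the number of queries,
whereas concentration arguments can make that dependence logarithmic.

Smooth objectives need no further construction. Smoothing a hard instance by
infimal convolution is a known technique \citep{guzman2015,woodworth2018}, and
\citet[Section~3]{woodworth2016} obtain fast algorithms by using prox queries to
simulate a smoothed loss. Applied to Theorem~\ref{thm:lower}, their simulation
yields a lower bound.

\begin{theorem}\label{thm:smooth}
Let $B,\beta>0$, $K,n\ge1$ and $m\ge2$, and put $\epsilon=B/(48K)$. For every
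method there is a convex $1$-Lipschitz problem with $\beta$-Lipschitz gradients,
in dimension $O(K^5mn)$, on which the expected excess error is at least
$\frac12\min\{\epsilon,\beta\epsilon^2\}$.
\end{theorem}

\begin{proof}
For a convex $\theta$-Lipschitz function $h$, let
$\tilde h(w)=\min_y h(y)+\frac\beta2\norm{y-w}^2$ be its Moreau envelope. We use
its standard properties (\citealp[Chapter~12]{bauschke2011}; see also
\citealp[Lemma~1]{woodworth2016}): $\tilde h$ is convex and $\theta$-Lipschitz,
its gradient equals $\beta(w-\prox_h(w,\beta/2))$ and is $\beta$-Lipschitz, and
\begin{equation}\label{eq:envelope}
  h-\frac{\theta^2}{2\beta}\le\tilde h\le h .
\end{equation}
One prox query and one value query to $h$ therefore give $\tilde h(w)$ and
$\nabla\tilde h(w)$. Minimizing
$h(y)+\frac\beta2\norm{y-v}^2+\lambda\norm{v-w}^2$ first over $v$ and then over
$y$ shows that a third query gives
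\[
  \prox_{\tilde h}(w,\lambda)=\frac{\beta y+2\lambda w}{\beta+2\lambda},
  \qquad\text{where }
  y=\prox_h\Bigl(w,\frac{\beta\lambda}{\beta+2\lambda}\Bigr).
\]

Take $\theta=\min\{1,\beta\epsilon\}$ and let $\tilde f(\cdot,z)$ be the envelope
of $\theta f(\cdot,z)$. A query to $\theta f$ is a query to $f$ after rescaling.
When the $\DD_i$ are point masses, the given method running on $\tilde f$ is thus
simulated by a method running on $f$ with block length $3n$. Choose $f$ by
applying Theorem~\ref{thm:lower} to the latter. By \eqref{eq:envelope}, the
expected excess error for $\tilde f$ is at least
$\theta\epsilon-\theta^2/(2\beta)\ge\theta\epsilon/2$.
\end{proof}

With $\beta=1/\epsilon$ we get error $B/(96K)$ on a differentiable problem, so
the lower bound does not depend on how subgradients are selected. With $\beta=1$
and $B\le48K$ we get the $\Omega(B^2/K^2)$ bound in Theorem~2 of
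\citet{eichner2019}. They state that bound for all $B$, but some restriction is
necessary, because the output $\hat w=0$ has excess error at most $B$. The result
they build on \citep[Theorem~2]{woodworth2018} has the same minimum of two terms
as ours.

\section{Pluralistic Averaging}\label{sec:avg}

The remedy proposed by \citet{eichner2019} keeps a single SGD sequence and
reports one average for each block position:
\begin{equation}\label{eq:sgd}
  w_1=0,\qquad w_{t+1}=w_t-\eta\nabla f(w_t,z_t),\qquad
  \tilde w^i=\frac mT\sum_{t:\,i(t)=i}w_t .
\end{equation}
The predictor $\tilde w^i$ is evaluated only on $\DD_i$.

\begin{theorem}\label{thm:avg}
With $\eta=B/\sqrt{2T}$, the predictors \eqref{eq:sgd} satisfy
\[
  \E\Bigl[\frac1m\sum_{i=1}^mF_i(\tilde w^i)\Bigr]
  \le F(\wopt)+\sqrt{\frac{2B^2}{T}} .
\]
\end{theorem}

We track the squared distance to $\wopt$, as in the analysis of online gradient
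descent by \citet{zinkevich2003}.

\begin{proof}
Expand the square, and use convexity and $\norm{\nabla f}\le1$:
\[
  \norm{w_{t+1}-\wopt}^2\le\norm{w_t-\wopt}^2
  -2\eta\bigl(f(w_t,z_t)-f(\wopt,z_t)\bigr)+\eta^2 .
\]
Take expectations and sum over $t$. Since $z_t$ is independent of $w_t$, and
$\sum_tF_{i(t)}(\wopt)=TF(\wopt)$,
\[
  \E\Bigl[\frac1T\sum_{t=1}^TF_{i(t)}(w_t)\Bigr]-F(\wopt)
  \le\frac{B^2}{2\eta T}+\frac\eta2=\frac34\sqrt{\frac{2B^2}{T}} .
\]
Finally, convexity of $F_i$ gives
$\frac1mF_i(\tilde w^i)\le\frac1T\sum_{t:\,i(t)=i}F_i(w_t)$. Sum this over $i$.
\end{proof}

This is Theorem~3 of \citet{eichner2019}, for the same algorithm and step size.
Together with Theorem~\ref{thm:lower}, it shows that the worst-case error of one
predictor exceeds that of $m$ predictors by a factor of $\Omega(\sqrt{mn/K})$.

\section{Summary}

Both halves of the separation for block-cyclic data come down to telescoping
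sums, one along time and one along a hidden chain. For the lower bound, a floor
that grows with the norm lets one count of heavy coordinates handle all
randomized methods at all scales. Prox queries cost little extra, because the
truncated chain lies below the true one, and covering them in turn gives the
smooth case by reduction.

\end{document}
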